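# Sharp Sobolev Thresholds for Driving the Gradient to Zero in Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Carter proved that a trust region method with inexact function and gradient values drives the gradient to zero if the objective is Fréchet differentiable, is bounded below, and has a Lipschitz derivative. We determine how far the last assumption can be relaxed on the Sobolev scale, for this or any other method that uses local information.

Let $n\ge2$ and $1\le p\le\infty$. Consider the everywhere differentiable functions on $\mathbb R^n$ that are bounded below and have weak second derivatives locally in $L^p$. A deterministic method achieving $\liminf\|\nabla f(x_k)\|=0$ on all of them exists if and only if $p>n$. A randomized method achieving this with probability one exists if and only if $p\ge n-1$. If the Lipschitz assumption is simply deleted, no such method exists in any Hilbert space of dimension at least two. We also find that $n-1$ is the critical Sobolev exponent for Weil's gradient problem.

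## 1 Introduction

An optimization code usually stops when it finds a point where the gradient is small. A global convergence theorem promises that this test will eventually be passed. Carter [3] showed that the promise survives large errors in the computed function and gradient values. His theory is set in Hilbert space and makes three assumptions: the objective is differentiable, it is bounded below, and its derivative is Lipschitz continuous.

The third assumption might appear dispensable. The first two already imply that points with arbitrarily small gradient exist. They also imply that a sufficiently short steepest descent step from a nonstationary point is accepted. Even if one algorithm needed more smoothness, one might expect restarts, higher derivatives or random sampling to remove the need.

In this paper we show that they cannot, and we locate the point of failure. In $\mathbb R^n$, a Lipschitz gradient means that the weak second derivatives lie in $L^\infty$. Suppose that they only lie locally in $L^p$, where $p\ge1$ and $n\ge2$, and keep the other two assumptions. The table shows whether some method using local information can guarantee $\liminf\|\nabla f(x_k)\|=0$.

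| | $p<n-1$ | $n-1\le p\le n$ | $p>n$ |
|---|---|---|---|
| deterministic | no | no | yes |
| randomized | no | yes | yes |

Carter's algorithm attains the last column, so no deterministic method converges for a larger range of $p$. His exponent $p=\infty$ is the only one that suffices in every dimension, even with randomization. The main work lies in the first column, which we establish with a single random function that defeats every method.

**Synopsis.** Section 2 defines the methods considered and discusses earlier work. Section 3 proves the positive entries of the table, and Section 4 constructs the examples for the negative entries. Section 5 treats Hilbert space, bounded level sets, inexact gradients and Weil's problem. Section 6 is a summary.

## 2 Preliminaries

Let $H$ be a real Hilbert space and let $f:H\to\mathbb R$. We take the assumptions of [3] to hold on all of $H$:

**A.1** $f$ is Fréchet differentiable at every point,

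**A.2** $f$ is bounded below, and

**A.3** $\nabla f$ is Lipschitz continuous.

For $n\ge2$ and $1\le p\le\infty$, let $\mathcal F^{n,p}$ be the class of functions on $\mathbb R^n$ that satisfy A.1 and A.2 and belong to the Sobolev space $W^{2,p}_{\rm loc}$. We write $B(x,r)$ for an open ball, $|E|$ for Lebesgue measure, and $e_1$ for the first coordinate vector.

A *deterministic method* is any rule that chooses $x_k$ from the germs of $f$ at $x_0,\dots,x_{k-1}$. That is, two functions that agree near each of these points lead to the same $x_k$. Exact values and all existing derivatives are therefore available, and computation is unrestricted. Trial points and reported points are all counted among the $x_k$.

A *randomized method* is a deterministic method selected by a random seed, with each $x_k$ measurable in the seed for fixed $f$. A method *converges on* a class if every $f$ in the class gives, with probability one,

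$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{1}$$

We recall what we need about Carter's algorithm. At an iterate $x_k$ it has an approximate gradient $g_k$, a self-adjoint operator $B_k$, a radius $\Delta_k>0$ and a trial step $s_k$. Put

$$\mathrm{pred}_k=-\langle g_k,s_k\rangle-\tfrac12\langle B_ks_k,s_k\rangle,\qquad \mathrm{ared}_k=f(x_k)-f(x_k+s_k).$$

Let $\mathrm{cred}_k$ be the computed value of $\mathrm{ared}_k$, and let $\rho_k=\mathrm{cred}_k/\mathrm{pred}_k$. Fix $0<\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2$. The step is accepted if $\rho_k\ge\eta_1$. Otherwise $x_{k+1}=x_k$ and $\Delta_{k+1}\le\gamma_1\Delta_k$. In all cases $\Delta_{k+1}\le\gamma_2\Delta_k$, and $\Delta_{k+1}\ge\Delta_k$ if $\rho_k\ge\eta_2$. The errors satisfy

$$\|g_k-\nabla f(x_k)\|\le\xi_g\|g_k\|,\qquad |\mathrm{ared}_k-\mathrm{cred}_k|\le\min\{\xi_{f,1}\mathrm{pred}_k,\ \xi_{f,2}|\mathrm{cred}_k|\}, \tag{2}$$

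where $\xi_g+\xi_{f,1}<1-\eta_2$ and $\xi_{f,2}<1$. For positive constants $c_i$, the steps and models satisfy

$$\mathrm{pred}_k\ge\tfrac12c_1\|g_k\|\min\{\Delta_k,\|g_k\|/c_2\},\qquad \|s_k\|\le c_3\Delta_k,\qquad B_k\succeq-c_4I. \tag{3}$$

Finally, the angle between $s_k$ and $-g_k$ tends to zero whenever $\Delta_k\to0$ and $\liminf\|g_k\|>0$.

The following comments relate our results to earlier work.

1. The derivative of a differentiable function of one variable has the *Denjoy–Clarkson property*: the preimage of an open set is empty or has positive measure [4]. Weil asked whether gradients share this property. Buczolich [2] found a counterexample in the plane. Malý and Zelený [9] recast the construction as an infinite game, which Deville and Matheron [5] developed using slices of convex sets. Zelený [11] gave an example in $\mathbb R^n$ in which the preimage of a ball has Hausdorff dimension one.

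2. These are the closest results to ours. From [2], [5] and [9] we take the idea of adding oscillations whose gradients lie nearly in hyperplanes, chosen by slicing so as to force pointwise convergence. Lemma 4.1 is a variant of a differentiability criterion in [5]. We know of no Sobolev estimate for those examples. Moreover, a null set need not be hard for an adaptive method to find. Our contributions are the sharp control of second derivatives and the lower bounds for adaptive methods.

3. Lower bounds for nonsmooth optimization, such as [8] and [12], and recently [7] for Goldstein stationarity, concern a finite number of evaluations fixed in advance. Such bounds do not exclude (1). We need one everywhere differentiable function on which an entire infinite run fails.

## 3 Convergence Results

We first record that continuity of the gradient is enough for Carter's algorithm to achieve (1). The argument is standard; compare [10] and [3, Theorem 3.3].

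**Lemma 3.1.** *Let $f$ satisfy A.1 and A.2, and let $\nabla f$ be continuous. Under the conditions of Section 2, the iterates of Carter's algorithm satisfy (1).*

**Proof.** By (2) it suffices to rule out $\liminf\|g_k\|>0$. Assume this inequality. An accepted step has $\mathrm{ared}_k\ge(1-\xi_{f,2})\eta_1\mathrm{pred}_k$. By A.2 and (3), the radii of the accepted steps are summable. Hence $x_k$ converges, and the update rules give $\Delta_k\to0$.

Continuity of $\nabla f$ at the limit, the angle condition, (2) and (3) now give

$$\mathrm{ared}_k\ge(1-\xi_g-o(1))\|g_k\|\|s_k\|,\qquad 0<\mathrm{pred}_k\le(1+o(1))\|g_k\|\|s_k\|.$$

Thus $\rho_k\ge1-\xi_g-\xi_{f,1}-o(1)>\eta_2$ for large $k$. The radii are then eventually nondecreasing, a contradiction. □

For the next lemma we use two published results. Here $\mathcal H^1$ denotes one-dimensional Hausdorff measure and $n\ge2$.

* If $f$ is differentiable on $\mathbb R^n$ and $G$ is open, then $(\nabla f)^{-1}(G)$ is empty or has positive $\mathcal H^1$ measure (Buczolich [1]).
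* If $\phi\in L^1_{\rm loc}(\mathbb R^n)$, then $r^{-1}\int_{B(x,r)}|\phi|\to0$ as $r\to0$ for all $x$ outside an $\mathcal H^1$-null set [6, Section 2.4.3].

**Lemma 3.2.** *Let $n\ge2$ and let $f\in W^{2,n-1}_{\rm loc}(\mathbb R^n)$ satisfy A.1. For every open $G$, the set $(\nabla f)^{-1}(G)$ is empty or has positive Lebesgue measure.*

**Proof.** If the set is nonempty, the two quoted results give a point $x$ with $\nabla f(x)\in G$ and $r^{-1}\int_{B(x,r)}\|\nabla^2f\|^{n-1}\to0$. The classical and weak gradients agree almost everywhere. Let $m_r$ be their mean on $B=B(x,r)$. The Poincaré and Hölder inequalities give

$$\frac1{|B|}\int_B\|\nabla f-m_r\|\le C\Big(\frac1r\int_B\|\nabla^2f\|^{n-1}\Big)^{1/(n-1)}\to0. \tag{4}$$

Let $\nu$ be the outer normal of $B$. By the divergence theorem and differentiability at $x$,

$$m_r-\nabla f(x)=\frac1{|B|}\int_{\partial B}\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big)\nu(y)\,dS(y)\to0.$$

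Hence $x$ is a Lebesgue point of $\nabla f$, and $(\nabla f)^{-1}(G)$ has density one at $x$. □

**Theorem 3.3.** *Let $n\ge2$ and $p\ge n-1$. Any method whose points include an infinite sequence of independent standard Gaussian vectors converges on $\mathcal F^{n,p}$.*

**Proof.** Let $\varepsilon>0$. By A.2 the function $f(x)+\varepsilon\sqrt{1+\|x\|^2}$ has a minimizer, and $\|\nabla f\|<\varepsilon$ there. By Lemma 3.2 the set $\{\|\nabla f\|<\varepsilon\}$ has positive measure. It is therefore sampled infinitely often with probability one. Take $\varepsilon=1,\frac12,\frac13,\dots$. □

## 4 Nonconvergence Results

Our examples are periodic, so we work on the torus $\mathbb T=\mathbb R^n/\mathbb Z^n$, with $n\ge2$. A *state* is a pair $(f,\sigma)$ in which $f\in C^\infty(\mathbb T)$, the function $\sigma:\mathbb T\to(0,1]$ is 1-Lipschitz, and $\|\nabla^2f\|\le1/\sigma$ everywhere. Thus $f$ is nearly affine near $x$ at scales much smaller than $\sigma(x)$.

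**Lemma 4.1.** *Let $(f_t,\sigma_t)$, $t\ge0$, be states such that*

$$\sigma_{t+1}\le\sigma_t,\qquad |f_{t+1}-f_t|\le4^{-t}\sigma_t,\qquad \varepsilon_t:=\sup\|\nabla f_{t+1}-\nabla f_t\|\to0. \tag{5}$$

*If $\nabla f_t(x)$ converges for every $x$, then $f=\lim f_t$ satisfies A.1 and $\nabla f=\lim\nabla f_t$.*

**Proof.** Fix $x$. For small $s\ne0$, choose $t\ge1$ with $2^{-t-1}\sigma_{t+1}(x)<\|s\|\le2^{-t}\sigma_t(x)$. Then $t\to\infty$ as $s\to0$.

On the segment $[x,x+s]$ we have $\sigma_t\ge\sigma_t(x)/2$, so the first-order Taylor remainder of $f_t$ is at most $2^{-t}\|s\|$. The increment of $f_{t+1}-f_t$ is at most $\varepsilon_t\|s\|$. Finally, $|f-f_{t+1}|\le\frac134^{-t}\sigma_{t+1}$, and $\sigma_{t+1}(x)+\sigma_{t+1}(x+s)\le(2^{t+2}+1)\|s\|$. Adding these contributions gives

$$|f(x+s)-f(x)-\langle\nabla f_t(x),s\rangle|\le(3\cdot2^{-t}+\varepsilon_t)\|s\|.\qquad\square$$

This already suffices to defeat deterministic methods.

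**Theorem 4.2.** *Let $n\ge2$. For every deterministic method there is a periodic Lipschitz function $f\in\mathcal F^{n,n}$ that is $C^\infty$ near every $x_k$ and has $\|\nabla f(x_k)\|>1$ for all $k$.*

**Proof.** Start with $F_0=0$. At round $k$ we have a smooth function $F_k$ and closed balls about $x_0,\dots,x_{k-1}$ on which $\|\nabla F_k\|>1$. The function will never again be changed on these balls, so $x_k$ is determined. If $\|\nabla F_k(x_k)\|>1$, put $F_{k+1}=F_k$.

Otherwise choose a small ball $Q$ about $x_k$ that misses the earlier balls and on which $\|\nabla F_k\|<2$. Choose a smooth $\psi$, supported in $B(0,1)$, such that $\nabla\psi=e_1$ on some ball $B(0,\lambda)$ and $\nabla\psi$ is everywhere within $2^{-k}$ of the segment $[0,e_1]$. For example, take $\psi(x)=\lambda\chi(x)\phi(\langle e_1,x\rangle/\lambda)$ with $\lambda$ small. Here $0\le\chi\le1$ is a cutoff equal to one near the origin, and $\phi$ is smooth and bounded, with $0\le\phi'\le1$ and $\phi(z)=z$ on $[-1,1]$. Put

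$$F_{k+1}(x)=F_k(x)+\frac3M\sum_{i=1}^Mr_i\,\psi\Big(\frac{x-x_k}{r_i}\Big), \tag{6}$$

where $B(x_k,r_1)\subset Q$ and $r_{i+1}\le\lambda r_i$.

The Hessians of the summands are nonzero on disjoint sets, and their $L^n$ norms do not depend on the $r_i$. We can therefore fix $M\ge2^k$ so that

$$\|\nabla^2(F_{k+1}-F_k)\|_{L^n}=3M^{1/n-1}\|\nabla^2\psi\|_{L^n}\le2^{-k}. \tag{7}$$

The gradient at $x_k$ has changed by $3e_1$. In either case we can now reserve a closed ball about $x_k$ on which $\|\nabla F_{k+1}\|>1$.

Add the summands of all rounds one at a time to obtain a sequence $f_t$, and take nonincreasing constants for the $\sigma_t$. Choosing each $r_i$ sufficiently small in turn ensures (5). All the gradients $\nabla f_t$ have norm at most $8$. At any point, the gradient increments in round $k$ are nonnegative multiples of $e_1$, apart from errors of total norm at most $3\cdot2^{-k}$. Hence $\nabla f_t$ converges everywhere.

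The limit $f$ satisfies A.1 by Lemma 4.1, or trivially if there are only finitely many summands. It belongs to $W^{2,n}(\mathbb T)$ by (7), and it agrees with $F_{k+1}$ near $x_k$. □

Against a randomized method we must make the gradient large almost everywhere. We do this in two parts. Lemma 4.3 shows how to displace the gradient within a prescribed field of hyperplanes. Lemmas 4.4–4.6 then prescribe displacements that expel the gradient from a ball while forcing it to converge.

We need a standard covering. Let $X\subset\mathbb T$ be compact, and let $r:\mathbb T\to(0,\frac1{100}]$ be $\frac1{100}$-Lipschitz. Take a maximal family of disjoint balls $B(y_\alpha,r_\alpha/5)$ with $y_\alpha\in X$ and $r_\alpha=r(y_\alpha)$. The family is finite, and the balls $B(y_\alpha,r_\alpha)$ cover $X$. On $B^*_\alpha=B(y_\alpha,6r_\alpha)$ we have $0.94\le r/r_\alpha\le1.06$. By comparing volumes, each $B_\alpha^*$ meets fewer than $N=N(n)$ others. We can thus color the indices with $N$ colors so that intersecting balls $B_\alpha^*$ have different colors.

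Put $d=n-1$. Fix $Nd$ vectors $v_i\in\mathbb R^d$, with $d$ of them assigned to each color, that have the following properties.

**V.1** Any $d$ of the vectors are linearly independent.

**V.2** Suppose that, outside some set of at most $d-1$ indices, the real numbers $\theta_i$ belong to $\{0,\pm1\}$ and are not all zero. Then $\|\sum\theta_iv_i\|\ge1$.

For almost every family of vectors, no nonempty signed sum lies in the span of $d-1$ or fewer of the remaining vectors. These are finitely many conditions, so a large multiple of such a family satisfies V.1 and V.2. Put $\Lambda=\sum\|v_i\|$.

An *instruction* $(A,U,T,\delta,\tau)$ consists of a compact set $A\subset\mathbb R^n$, an open set $U\supset A$, linear isometries $T(a):\mathbb R^d\to\mathbb R^n$ depending continuously on $a\in U$, and numbers $0<\tau\le\delta$. A pair $(a,a')$ *obeys* the instruction if either $a\notin U$ and $a'=a$, or $a\in U$ and

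$$\|a'-a-T(a)v\|\le\tau\quad\text{for some $v$ with }\|v\|\le\Lambda\delta. \tag{8}$$

It *fully obeys* the instruction if, in addition, $v$ can be chosen with $\|v\|\ge\delta$ when $a\in A$.

**Lemma 4.3.** *For each instruction there are constants $C_q$, $0<q<n-1$, with the following property. Given a state $(f,\sigma)$ and $\beta>0$, there is a finite nonempty family of triples $(f',\sigma',E)$, with $E\subset\mathbb T$ closed, such that:*

*(a) $(f',\sigma')$ is a state, $\sigma'\le\sigma$, and $|f'-f|\le\tau\sigma$.*

*(b) $\int_{\mathbb T}(\sigma')^{-q}\le C_q\int_{\mathbb T}\sigma^{-q}$ for $0<q<n-1$.*

*(c) The support of $f'-f$ lies in $\{\nabla f\in U\}$. The pair $(\nabla f(x),\nabla f'(x))$ obeys the instruction for every $x$, and fully obeys it for $x\notin E$.*

*(d) $|E|\le\beta$, and each point belongs to $E$ for at most a fraction $\beta$ of the triples.*

It is essential that $C_q$ depends neither on the state nor on $\beta$.

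**Proof.** Let $\mu>0$ be small in terms of $n,\delta,\tau$. Choose $0<\kappa\le\frac1{100}$ so that $a\in A$ and $\|a'-a\|\le7\kappa$ imply $a'\in U$ and $\|T(a')-T(a)\|\le\mu$. Below, $c$ and $C$ denote positive constants that depend only on $n$, the instruction, and $q$ where it appears.

*Step 1: sawtooth functions.* Let $X=\{\nabla f\in A\}$. If $X$ is empty, keep the state and take $E=\emptyset$. Otherwise cover $X$ as above with $r=\kappa\sigma$, and put $a_\alpha=\nabla f(y_\alpha)$. The Hessian bound gives $\|\nabla f-a_\alpha\|\le7\kappa$ on $B_\alpha^*$. Hence

$$\nabla f(x)\in U,\qquad\|T(\nabla f(x))-T(a_\alpha)\|\le\mu\qquad(x\in B^*_\alpha). \tag{9}$$

For a shift $\omega\in[0,\omega_0]^n$, write $B_\alpha(m)=B(y_\alpha+\omega,mr_\alpha)$. Choose $\omega_0>0$ so small that $\sqrt n\,\omega_0\le\min r_\alpha$ and the balls $B_\alpha(1)$ cover $X$ for every shift. Then $\overline{B_\alpha(4)}\subset B_\alpha^*$. The Lipschitz bound on $r$ shows that

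$$\overline{B(x,r(x)/2)}\cap\overline{B_\alpha(3)}\ne\emptyset\quad\Longrightarrow\quad x\in B_\alpha(4). \tag{10}$$

Let $v_{\alpha1},\dots,v_{\alpha d}$ be the vectors assigned to the color of $\alpha$, and put $\zeta_{\alpha j}=\delta T(a_\alpha)v_{\alpha j}$. In the local coordinate $z=x-y_\alpha-\omega$, define

$$\phi_{\alpha j}=\frac{\langle\zeta_{\alpha j},z\rangle}{\mu r_\alpha},\qquad \chi_\alpha=\Big(3-\frac{\|z\|}{r_\alpha}\Big)_+,\qquad w_{\alpha j}=\mu r_\alpha\min\{\operatorname{dist}(\phi_{\alpha j},2\mathbb Z),\ \chi_\alpha\}.$$

Extend $w_{\alpha j}$ by zero outside $B_\alpha(3)$. Almost everywhere, its gradient either equals $\pm\zeta_{\alpha j}$ or has norm at most $\mu$. Thus $w=\sum w_{\alpha j}$ has Lipschitz constant at most $L=\Lambda\delta+Nd\mu$.

Let $\Sigma_{\alpha j}$ be the set of points of $\overline{B_\alpha(3)}$ at which one of $\phi_{\alpha j}$ and $\phi_{\alpha j}\pm\chi_\alpha$ is an integer. Suppose that an open ball $Q$ misses $\Sigma_{\alpha j}$. By connectedness, the inequality $\operatorname{dist}(\phi_{\alpha j},2\mathbb Z)<\chi_\alpha$ holds either throughout $Q$ or nowhere in $Q$. In the first case $w_{\alpha j}$ is affine on $Q$, with gradient $\pm\zeta_{\alpha j}$. In the second it is $\mu$-Lipschitz on $Q$. If $Q\subset B_\alpha(2)$, then $\chi_\alpha>1$ on $Q$ and the first case occurs.

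*Step 2: few points are close to $d$ of the sets $\Sigma_{\alpha j}$.* Let $D(x)$ be the $d$-th smallest of the numbers $\operatorname{dist}(x,\Sigma_{\alpha j})$. This function is 1-Lipschitz. We claim that

$$|\{x\in B_\alpha^*:D(x)\le\lambda r_\alpha\}|\le C\lambda^dr_\alpha^n\qquad(0<\lambda\le\tfrac14). \tag{11}$$

Let $x$ belong to this set. By (10), there are $d$ distinct pairs $(\alpha_i,j_i)$ with $x\in B_{\alpha_i}(4)$, and numbers $\epsilon_i\in\{0,\pm1\}$, such that the value at $x$ of

$$\Psi_i=\mu r_{\alpha_i}(\phi_{\alpha_ij_i}+\epsilon_i\chi_{\alpha_i})$$

is within $C\lambda r_\alpha$ of $\mu r_{\alpha_i}\mathbb Z$. For fixed $\alpha$ there are at most $(3Nd)^d$ possible choices of these data. Different balls containing $x$ have different colors, so the vectors $v_{\alpha_ij_i}$ are independent by V.1.

Fix one choice, and let $\nu$ be a unit normal to the range of $T(a_\alpha)$. The linear map with rows $\delta T(a_\alpha)v_{\alpha_ij_i}$ and $\nu$ has an inverse bounded in terms of $n$ and $\delta$. By (9), the map $\Psi=(\Psi_1,\dots,\Psi_d,\langle\nu,\cdot\rangle)$ differs from it, in local coordinates, by a map with Lipschitz constant at most $d(2\Lambda\delta+1)\mu$. For small $\mu$, therefore, $\Psi$ is bi-Lipschitz with constant $C$.

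The images of the points in question lie in a cube of side $Cr_\alpha$. Each of their first $d$ coordinates is confined to a set of length at most $C\lambda r_\alpha$. This proves (11).

For a number $h_0>0$ to be chosen last, put

$$h=\min\{r/2,\max\{D,h_0\}\},\qquad E=\{D\le h_0\}.$$

The function $h$ is positive and 1-Lipschitz. By (10) it equals $r/2$ outside $\bigcup B_\alpha^*$. For $q<d$, (11) gives

$$\int_{B_\alpha^*}h^{-q}\le Cr_\alpha^{n-q}\le C\int_{B_\alpha^*}\sigma^{-q}.$$

Each point lies in at most $N$ of these balls. Hence, uniformly in $h_0$ and $\omega$,

$$\int_{\mathbb T}h^{-q}\le C\int_{\mathbb T}\sigma^{-q}. \tag{12}$$

*Step 3: smoothing at scale $h$.* There is a smooth function $\tilde h$ with

$$ch\le\tilde h\le h,\qquad\|\nabla\tilde h\|\le\mu,\qquad\|\nabla^2\tilde h\|\le C/h.$$

This is the usual regularized distance construction. Cover $\mathbb T$ as above with radius function $h/100$. For each ball take a rescaled fixed bump, equal to one on the ball and supported in its double, and weight it by the value of $h$ at the center. A small constant multiple of the sum has the required properties.

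Let $\varphi$ be a smooth probability density supported in $B(0,1)$. Define

$$W(x,\lambda)=\int w(x+\lambda z)\varphi(z)\,dz,\qquad u(x)=W(x,\tilde h(x)),\qquad f'=f+u.$$

For $\lambda>0$ the function $W$ is smooth, $|\partial_\lambda W|\le L$, and its second derivatives are bounded by $C/\lambda$. Thus $\|\nabla^2f'\|\le C/h$. Also $|u|\le Nd\mu\sigma\le\tau\sigma$ for small $\mu$. Taking $\sigma'=ch$ with $c$ small proves (a), and (12) proves (b).

*Step 4: the new gradient.* By (9) and (10), the support of $u$ lies in $\{\nabla f\in U\}$. Fix $x$ in this set and put $Q=B(x,h(x))$. Only indices with $x\in B_\alpha(4)$ contribute to $w$ on $Q$, and they have different colors.

The vector $\nabla u(x)$ is within $L\mu$ of a weighted average of $\nabla w$ over $Q$. The corresponding average of $\nabla w_{\alpha j}$ is within $\mu$ of $\theta_{\alpha j}\zeta_{\alpha j}$ for some $\theta_{\alpha j}\in[-1,1]$. By Step 1 we may take $\theta_{\alpha j}\in\{0,\pm1\}$ whenever $Q$ misses $\Sigma_{\alpha j}$. Put $v=\delta\sum\theta_{\alpha j}v_{\alpha j}$, summing over the contributing indices. Then $\|v\|\le\Lambda\delta$, and (9) gives

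$$\|\nabla u(x)-T(\nabla f(x))v\|\le(L+Nd+\Lambda\delta)\mu\le\tau$$

for small $\mu$. This is (8).

Now let $x\in X\setminus E$. Then $h(x)\le D(x)$, so $Q$ meets at most $d-1$ of the sets $\Sigma_{\alpha j}$. Choose $\alpha$ with $x\in B_\alpha(1)$, so that $Q\subset B_\alpha(2)$. At least one of the $d$ sets belonging to this $\alpha$ misses $Q$, and its coefficient is $\pm1$. Property V.2 gives $\|v\|\ge\delta$. This proves (c).

*Step 5: the shifts.* We have $D(x)=D_0(x-\omega)$, where $D_0$ corresponds to the zero shift. By (10) and (11), we can choose $h_0$ so that $|\{D_0\le2h_0\}|\le\beta\omega_0^n$. In particular $|E|\le\beta$.

Divide $[0,\omega_0]^n$ into congruent cubes of diameter at most $h_0$, and use their centers as the shifts. If $x\in E$ for one center, then $D_0(x-\omega')\le2h_0$ for every $\omega'$ in that cube. This can happen for at most a fraction $\beta$ of the cubes, which proves (d). □

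The next three lemmas take place in the space of gradients. The first shows that one instruction can clear a small cap of a convex set.

**Lemma 4.4.** *Let $K$ and $K'\subset\operatorname{int}K$ be compact convex sets. Let $\ell$ be affine, with $\|\nabla\ell\|=1$ and $\min_{K'}\ell<0$. Suppose that $A=K\cap\{\ell\ge0\}$ is empty or has diameter less than $\delta/2$. Then there is an instruction $(A,U,T,\delta,\tau)$, with $U\subset A+B(0,\delta)$ and $\tau$ as small as desired, such that every fully obeying pair satisfies*

$$a\notin K\cap\{\ell\le0\}\quad\Longrightarrow\quad a'\notin K'. \tag{13}$$

**Proof.** If $A$ is empty, take $U$ empty. Otherwise choose $0<\theta<\min\{\delta,-\min_{K'}\ell\}$ so that $K\cap\{\ell\ge-\theta\}$ has diameter less than $\delta/2$. Put $U=A+B(0,\theta)$, on which $\ell>-\theta$. Consider the convex $C^1$ function

$$\Phi(a)=\lambda\ell(a)+\tfrac12\operatorname{dist}(a,K')^2.$$

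Since $K'\subset\operatorname{int}K$, we can take $\lambda>0$ so small that

$$\Phi>\max_{K'}\Phi+\lambda\theta\quad\text{on }U\setminus K. \tag{14}$$

Write $e=\nabla\ell$, and let $\bar a$ be the projection of $a$ onto $K'$. Then $\nabla\Phi(a)=\lambda e+a-\bar a$. If this were a nonpositive multiple of $e$, then $\bar a$ would minimize $\ell$ on $K'$, and $\ell(a)<\ell(\bar a)<-\theta$. Hence on $U$ the unit vector $\nu=\nabla\Phi/\|\nabla\Phi\|$ is defined and differs from $-e$.

Reflection in $(\nu(a)+e)^\perp$ maps $e^\perp$ onto $\nu(a)^\perp$ and depends continuously on $a$. Compose it with a fixed isometry from $\mathbb R^d$ onto $e^\perp$ to obtain $T(a)$. Take any $\tau\le\delta/2$ with $\tau\sup_U\|\nabla\Phi\|\le\lambda\theta$. By convexity and (8),

$$\Phi(a')\ge\Phi(a)-\lambda\theta. \tag{15}$$

The hypothesis of (13) leaves two cases. If $a\notin K$, then either $a'=a$, or (14) and (15) give $a'\notin K'$. If $a\in A$, then $\Phi(a)\ge0$. Were $a'$ in $K'$, (15) would give $\ell(a')\ge-\theta$, and hence $\|a'-a\|<\delta/2$. But full obedience gives $\|a'-a\|\ge\delta-\tau\ge\delta/2$. □

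Fix the point $b=2e_1$. A *chain* $\mathcal C$ consists of a radius $R>2$, affine functions $\ell_1,\dots,\ell_m$ with unit gradients, and open sets $O_1,\dots,O_m$ not containing $b$. It defines the convex sets

$$K_0=\overline{B(0,R)},\qquad K_i=K_{i-1}\cap\{\ell_i\le0\},$$

and we require each *cap* $K_{i-1}\cap\{\ell_i\ge0\}$ to lie in $O_i$. By induction, $b\in K_i$ and $\ell_i(b)<0$ for all $i\ge1$. The *rank* of a point $a\notin K_m$ is the least $i\ge0$ with $a\notin K_i$.

Let $\mathcal C^\theta$ be obtained by replacing $R$ with $R-\theta$ and each $\ell_i$ with $\ell_i+\theta$. By compactness it is a chain for all sufficiently small $\theta\ge0$. Its sets $K_i^\theta$ satisfy $K_i^\theta+\overline{B(0,\theta)}\subset K_i$ for $\theta>0$.

A chain $\mathcal C'$ of length $m'$ is an *$\varepsilon$-refinement* of $\mathcal C$ if it has the same radius and there is a nondecreasing map $\pi:\{0,\dots,m'\}\to\{0,\dots,m\}$, vanishing exactly at $0$, such that:

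* $O'_j\subset O_{\pi(j)}$ and $\operatorname{diam}O_j'<\varepsilon$ for $j\ge1$;
* for every $i$, if $j$ is the largest index with $\pi(j)\le i$, then $K'_j\subset K_i$.

The second condition has two consequences. We have $K'_{j-1}\subset K_{\pi(j)-1}$ for $j\ge1$. Also, a point outside $K_i$ has a rank $j$ in $\mathcal C'$, and $\pi(j)\le i$.

**Lemma 4.5.** *Every chain has an $\varepsilon$-refinement for every $\varepsilon>0$.*

**Proof.** We construct the blocks $\pi^{-1}(i)$ in order. Suppose that the earlier blocks leave the set $K\subset K_{i-1}$. The compact set $K\setminus O_i$ lies in the open half-space $\{\ell_i<0\}$. It is therefore contained in a ball $B(z,r_0)$ whose closure lies in that half-space.

Choose radii $r_0<r_1<\dots<r_{M+1}$, with $M\ge1$, such that $B(z,r_1)\subset\{\ell_i<0\}$, $K\subset B(z,r_{M+1})$, and $2(r_{l+1}^2-r_{l-1}^2)^{1/2}<\varepsilon$ for $1\le l\le M$.

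For $l=M,\dots,1$ in turn, suppose that the remaining set lies in $B(z,r_{l+1})$. Append finitely many functions $\langle\nu,a-z\rangle-r_{l-1}$, with $\|\nu\|=1$, such that at every point outside $B(z,r_l)$ at least one is positive. Each new cap has diameter less than $\varepsilon$ and lies in $K\setminus B(z,r_0)\subset O_i$. Assign to it a sufficiently small open neighborhood, or the empty set if the cap is empty. The remaining set now lies in $B(z,r_l)$.

After $l=1$, the remaining set lies in $K_{i-1}\cap B(z,r_1)\subset K_i$. □

**Lemma 4.6.** *There are instructions $I_t=(A_t,U_t,T_t,\delta_t,\tau_t)$ for $t\ge0$, integers $0=t_0<t_1<\cdots$, and radii $3=R_0>R_1>\dots>2$ with the following properties. We have $\tau_t\le4^{-t}$, $\delta_t\to0$, and $U_t\subset\overline{B(0,R_k)}$ for $t\ge t_k$. If $a_0=0$ and every pair $(a_t,a_{t+1})$ obeys $I_t$, then:*

*(a) the sequence $a_t$ converges, and $\|a_t\|\le3$ for all $t$;*

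*(b) if the pairs fully obey for $t_k\le t<t_{k+1}$, then $\|a_{t_{k+1}}\|>R_{k+1}$.*

**Proof.** We construct chains $\mathcal C_k$ of radius $R_k$, and call the times $t_k\le t<t_{k+1}$ *stage $k$*. The chain $\mathcal C_0$ has radius $3$, the single function $\ell_1(a)=1-\langle e_1,a\rangle$, and $O_1=\mathbb R^n\setminus\{b\}$. The point $0$ has rank one in it.

*Construction of stage $k$.* Write $K_i,\ell_i,O_i$ for the data of $\mathcal C_k$. Choose $0<\theta<2^{-k}$ so that $R_k-3\theta>2$ and

$$K_{i-1}\cap\{\ell_i\ge-3\theta\}\subset O_i\quad\text{for all }i.$$

Let $\mathcal C_{k+1}$ be a $2^{-k}$-refinement of $\mathcal C_k^{3\theta}$, with index map $\pi_k$.

The instructions come from a separate, auxiliary chain. Put $\delta=\theta/(\Lambda+2)$. In $\mathcal C_k^\theta$, replace each $O_i$ with $O_i\cap\{\ell_i>-2\theta\}$, which still contains its cap. Let $\tilde{\mathcal C}$ be a $\delta/2$-refinement of the result, with length $M$ and index map $\tilde\pi$. Choose $\varepsilon>0$ so that $M\varepsilon\le\theta$ and $\tilde{\mathcal C}^{\lambda}$ is a chain for $0\le\lambda\le M\varepsilon$.

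For $j=M,\dots,1$, in this order, put $\lambda=(M-j)\varepsilon$ and apply Lemma 4.4 with

$$K=\tilde K_{j-1}^{\lambda},\qquad K'=\tilde K_{j-1}^{\lambda+\varepsilon},\qquad\ell=\tilde\ell_j+\lambda.$$

Its hypotheses hold because the cap lies in $\tilde O_j$, while $b\in K'$ and $\ell(b)<0$. The resulting $M$ instructions, taken with $\tau_t\le4^{-t}$, form stage $k$. Give the instruction for $j$ the *label* $i=\tilde\pi(j)$. Labels do not increase during the stage.

An instruction with label $i$ has $A_t\subset K_{i-1}^\theta\cap\{\ell_i>-2\theta\}$. If $a\in U_t$ and $(a,a')$ obeys it, both points are within $(\Lambda+2)\delta=\theta$ of $A_t$. Therefore

$$a,a'\in K_{i-1}\cap\{\ell_i>-3\theta\}\subset O_i. \tag{16}$$

This gives the asserted inclusion for $U_t$ and the bound $\|a_t\|\le3$.

*Ranks.* Call a time $t$ *active* if $a_t\in U_t$. At other times the sequence does not move. Suppose inductively that $a_{t_k}$ has a rank $i_k$ in $\mathcal C_k$.

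By (16), the first active time of stage $k$ has label at most $i_k$. If the last active time has label $i$, then (16) gives $a_{t_{k+1}}\notin K_i^{3\theta}$. If no time is active, the same holds with $i=i_k$. Hence $a_{t_{k+1}}$ has a rank $i_{k+1}$ in $\mathcal C_{k+1}$, and

$$\pi_k(i_{k+1})\le i_k,\qquad\text{with all active labels of stage $k$ in }[\pi_k(i_{k+1}),\,i_k]. \tag{17}$$

*Proof of (a).* Fix $l\ge1$. For $k\ge l$, the nondecreasing map $\pi_l\circ\dots\circ\pi_{k-1}$ sends each index of $\mathcal C_k$ to an *ancestor* in $\mathcal C_l$. By (17), the ancestor of $i_k$ is nonincreasing in $k$, so it is eventually a constant $i^*$. By (17) again, all sufficiently late active labels have ancestor $i^*$.

It follows from (16) that a tail of the sequence is either constant or contained in the set $O_{i^*}$ of $\mathcal C_l$. That set has diameter less than $2^{1-l}$. Since $l$ is arbitrary, the sequence is Cauchy.

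*Proof of (b).* Because $a_{t_k}$ has a rank in $\mathcal C_k$, it lies outside $\tilde K_M$. Applying (13) $M$ times gives $a_{t_{k+1}}\notin\tilde K_0^{M\varepsilon}$. This ball has radius at least $R_k-2\theta>R_{k+1}$. □

We can now construct the main example.

**Theorem 4.7.** *For each $n\ge2$ there is a random periodic function $f$ on $\mathbb R^n$ with the following properties.*

*(a) Every realization satisfies A.1 and A.2, has $\|\nabla f\|\le3$, and belongs to $W^{2,p}_{\rm loc}$ for all $p$ with $1\le p<n-1$.*

*(b) For every realization there is a closed null set $Z$ outside which $f$ is $C^\infty$ and $\|\nabla f\|>2$.*

*(c) For every randomized method whose seed is independent of $f$, with probability one no $x_k$ lies in $Z$.*

*In particular, for each method there is a fixed realization on which, with probability one, $\|\nabla f(x_k)\|>2$ for all $k$.*

**Proof.** Fix the instructions of Lemma 4.6 and numbers $0<\beta_k\le2^{-k}$, to be specified below. Start from $(f_0,\sigma_0)=(0,1)$. At a time $t$ in stage $k$, apply Lemma 4.3 with $I_t$ and $\beta=\beta_k/(t_{k+1}-t_k)$. Choose $(f_{t+1},\sigma_{t+1},E_t)$ uniformly from the resulting family.

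For each $x$, the sequence $\nabla f_t(x)$ starts at zero and obeys the instructions. It therefore converges and has norm at most $3$. Condition (5) holds with $\varepsilon_t\le(\Lambda+1)\delta_t$. By Lemma 4.1, $f=\lim f_t$ satisfies A.1 and $\|\nabla f\|\le3$. Periodicity gives A.2.

Put $F_k=f_{t_k}$ and $Z_k=\{\|\nabla F_k\|\le R_k\}$. By Lemma 4.3(c) and the inclusion for $U_t$, no later step changes the function on the open set $\mathbb T\setminus Z_k$. Hence

$$f=F_{k+1}=F_k\ \text{ outside }Z_k,\qquad Z_{k+1}\subset Z_k. \tag{18}$$

By Lemma 4.6(b), $Z_{k+1}$ lies in the union of the sets $E_t$ of stage $k$. Thus, for every $x$,

$$|Z_{k+1}|\le\beta_k,\qquad \Pr(x\in Z_{k+1}\mid\text{the first $t_k$ choices})\le\beta_k. \tag{19}$$

Part (b) follows with $Z=\bigcap Z_k$.

The Sobolev assertion is empty when $n=2$. For $n\ge3$, take exponents $1\le p_0<p_1<\cdots$ tending to $n-1$. Iterating Lemma 4.3(b) gives

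$$\|1/\sigma_{t_{k+1}}\|_{L^{p_{k+1}}}\le M_k,$$

where $M_k$ depends only on the instructions and the exponents. In particular, it does not depend on any of the $\beta_j$. The Hessians of $F_k$ and $F_{k+1}$ are both bounded by $1/\sigma_{t_{k+1}}$, and they agree outside $Z_k$. For $k\ge1$, Hölder's inequality gives

$$\|\nabla^2(F_{k+1}-F_k)\|_{L^{p_k}}\le2M_k\,\beta_{k-1}^{\,1/p_k-1/p_{k+1}}. \tag{20}$$

Choose the $\beta_k$ in advance so that the right side is at most $2^{-k}$. Then $\nabla^2F_k$ converges in $L^p(\mathbb T)$ for every $1\le p<n-1$. Since $F_k\to f$ uniformly, this completes (a).

For (c), let $x_j^k$ be the $j$-th point produced by the method when it is run on $F_k$. Let $G(J,k)$ be the event that $x_j^k\notin Z_k$ for all $j<J$. This event is measurable because $F_k$ has finitely many possible values. The event $G(0,k)$ always occurs.

On $G(J,k)$, (18) shows that the runs on $F_k$, $F_{k+1}$ and $f$ agree through index $J$. Their points with index less than $J$ lie outside $Z_{k+1}$. The point $x_J^k$ is determined by the seed and the first $t_k$ choices. Hence (19) gives

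$$\Pr\big(G(J,k)\setminus G(J+1,k+1)\big)\le2^{-k}.$$

Consequently, with probability at least $1-2^{1-k}$, all the events $G(J,k+J)$ with $J\ge0$ occur. In that case the entire run on $f$ avoids $Z$. Letting $k\to\infty$ proves (c). The last assertion follows from Fubini's theorem. □

**Corollary 4.8.** *Let $n\ge2$ and $1\le p\le\infty$. Some deterministic method converges on $\mathcal F^{n,p}$ if and only if $p>n$. Some randomized method converges on $\mathcal F^{n,p}$ if and only if $p\ge n-1$.*

**Proof.** If $p>n$, Morrey's inequality makes $\nabla f$ continuous. Lemma 3.1 then applies, for example with exact values, $B_k=0$, steepest descent steps of length $\Delta_k$, and fixed radius updates. Theorem 4.2 excludes deterministic methods for $p\le n$. Theorems 3.3 and 4.7 settle the randomized case. □

## 5 Extensions to Theory

The main example carries over to every real Hilbert space $H$ of dimension at least two. Let $P:H\to\mathbb R^2$ give the coordinates along an orthonormal pair, and take $f$ from Theorem 4.7 with $n=2$. A method applied to $f\circ P$ induces a method for $f$ with points $Px_k$, and the gradient norms agree. Thus no randomized method converges on the class defined by A.1 and A.2. This remains true for Lipschitz functionals that attain their minimum.

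In $\mathbb R^n$, assuming bounded level sets does not change the thresholds. Put $\phi(x)=\frac12\sqrt{1+\|x\|^2}$. A method applied to $f+\phi$ is also a method for $f$, and $\|\nabla\phi\|<\frac12$. Theorems 4.2 and 4.7 therefore give coercive examples with gradient norm above $\frac12$ at every evaluated point.

Inexact gradients offer no escape either, provided that they are computed from local information and satisfy the relative error condition in (2). That condition gives $\|g_k\|\ge\|\nabla f(x_k)\|/(1+\xi_g)$. On our examples, even the conclusion $\liminf\|g_k\|=0$ then fails.

Our results also settle Weil's problem in the classes $W^{2,p}_{\rm loc}$. The function of Theorem 4.7 attains its minimum, so $\{\|\nabla f\|<1\}$ is a nonempty null set. Together with Lemma 3.2, this shows that for $n\ge2$ and $p\ge1$, the gradients of all everywhere differentiable functions in $W^{2,p}_{\rm loc}(\mathbb R^n)$ have the Denjoy–Clarkson property exactly when $p\ge n-1$. Differentiability at every point matters here. The function $\|x\|$ belongs to $W^{2,p}_{\rm loc}$ for all $p<n$ and has a unit gradient wherever it is differentiable.

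Two limits of scope should be noted. Theorem 3.3 uses global sampling and gives no rate. Also, the negative results concern gradients at the points a method produces. Those points may still approach a minimizer, but a sufficiently strict stopping test on the gradient will never be passed.

## 6 Summary

We have determined how far assumption A.3 of [3] can be weakened on the scale $W^{2,p}_{\rm loc}(\mathbb R^n)$, $n\ge2$, with A.1 and A.2 retained. Carter's algorithm achieves $\liminf\|\nabla f(x_k)\|=0$ for $p>n$, and no deterministic method using local information guarantees this for a smaller exponent. Randomization extends the range exactly to $p\ge n-1$. Below that exponent, one random function keeps the gradient bounded away from zero along the whole run of every method, with probability one, although it is infinitely differentiable near each point examined.

## References

[1] Z. Buczolich. The $n$-dimensional gradient has the 1-dimensional Denjoy–Clarkson property. *Real Anal. Exchange*, 18:221–224, 1992/93.

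[2] Z. Buczolich. Solution to the gradient problem of C. E. Weil. *Rev. Mat. Iberoamericana*, 21:889–910, 2005.

[3] R.G. Carter. Numerical optimization in Hilbert space using inexact function and gradient evaluations. ICASE Report 89-45, NASA Contractor Report 181926, 1989.

[4] J.A. Clarkson. A property of derivatives. *Bull. Amer. Math. Soc.*, 53:124–125, 1947.

[5] R. Deville and É. Matheron. Infinite games, Banach space geometry and the eikonal equation. *Proc. London Math. Soc.*, 95:49–68, 2007.

[6] L.C. Evans and R.F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, Boca Raton, 1992.

[7] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[8] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.*, 23, 2022.

[9] J. Malý and M. Zelený. A note on Buczolich's solution of the Weil gradient problem: a construction based on an infinite game. *Acta Math. Hungar.*, 113:145–158, 2006.

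[10] J.J. Moré. Recent developments in algorithms and software for trust region methods. In *Mathematical Programming: The State of the Art*, pages 258–287. Springer, Berlin, 1983.

[11] M. Zelený. The Denjoy–Clarkson property with respect to Hausdorff measures for the gradient mapping of functions of several variables. *Ann. Inst. Fourier*, 58:405–428, 2008.

[12] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In *Proceedings of the 37th International Conference on Machine Learning*, 2020.
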